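\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\renewcommand{\d}{\mathrm d}
\newcommand{\ps}{p^{\mathrm s}}
\newcommand{\pd}{p^{\mathrm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\En}{\mathcal S}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\len}{\operatorname{length}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title{The critical count rate for reconstructing many moving cells\\ from PET listmode data}
\author{Claude}
\date{Autonomous unpublished manuscript}

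\begin{document}
\maketitle

\begin{abstract}
Positron emission tomography (PET) can follow individual radiolabelled cells, but each cell carries very little activity.
We determine, up to constant factors, the count rate $r$ per cell that is needed to reconstruct $K$ cells moving independently at speed $v$ in the presence of scatter.
If the positron range $\eps$ is small compared to the cell spacing, the critical rate is $v(\sqrt K+K\eps)$.
Above a constant multiple of this rate, the convex, optimal transport regularized reconstruction of Schmitzer, Sch\"afers and Wirth places all but a small fraction of the mass within distance $O(\eps+v/r)$ of the correct cells.
Below a constant multiple, there are cell motions for which no estimator does appreciably better than the zero measure at any scale much finer than the cell spacing.
We also identify the size of the unbiasing parameter that is needed to recognize scattered events at the critical rate.
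\end{abstract}

\section{Introduction}
A cell loaded with a positron emitter announces its position through a sparse stream of photon pairs.
For each pair a PET scanner records a time and a line, the \emph{line of response}.
Unless a photon was scattered, this line passes within the positron range of the cell.
The resulting \emph{listmode data} reveal neither where on the line the cell was, nor which cell it was, nor whether scattering occurred.

For a single cell the ratio of activity to speed is known empirically to decide whether it can be followed \cite{Lee}.
With many cells the lines of each one are buried among those of the others and among the scatter.
Several algorithms handle this situation in simulations and experiments \cite{SSW,Manger}, which raises two questions.
How many cells can be reconstructed at a given activity per cell?
And can a convex method, which avoids the combinatorial assignment of events to cells, reach this limit?

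\subsection{Contribution of the article}
Schmitzer, Sch\"afers and Wirth \cite{SSW} proposed to recover a moving mass distribution $\rho=\d t\otimes\rho_t$ and its momentum $\eta$ from the list $E$ of events by minimizing a convex functional.
In the continuous form derived by Mauritz, Schmitzer and Wirth \cite{MSW} it reads
\begin{equation}\label{eq:J}
J^{E,q}(\rho,\eta)=\|A\rho\|-\int\log\frac{\d A^q\rho}{\d\nu}\,\d E+\beta S(\rho,\eta),
\qquad A^q=q\ps A^{\mathrm s}+\pd A^{\mathrm d},\quad A=A^1 .
\end{equation}
The operators $A^{\mathrm s}$ and $A^{\mathrm d}$ describe scattered and unscattered detections, $\nu$ is a reference measure, and $S$ is the Benamou--Brenier energy.
The choice $q=1$ gives the maximum a posteriori (MAP) estimate, while $q>1$ counteracts its tendency to explain scatter by fictitious particles.
In \cite{MSW} minimizers are shown to exist, and heuristics for $q$ and $\beta$ are given.
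To our knowledge the only recovery guarantee so far is that of Mauritz and Wirth \cite{MW}, who prove convergence to a fixed ground truth as the count rate tends to infinity and name convergence rates as the next step.

We answer both questions above nonasymptotically.
Take the scan duration and the size of the field of view as units, and let $K$ cells of speed $v\geq1$ each produce about $r$ events.
For a positron range $\eps$ well below the cell spacing $K^{-1/3}$ the critical count rate is
\begin{equation}\label{eq:rstar}
r_*=v\big(\sqrt K+K\eps\big).
\end{equation}
In this range the number of cells that can be reconstructed is therefore of order $\min\{(r/v)^2,\,r/(v\eps)\}$.
Both terms have a simple interpretation.
A curve of speed $v$ can be steered through about $(Krv^2)^{1/3}$ out of $Kr$ random lines, which competes with the $r$ lines of a true cell when $r\approx v\sqrt K$.
And while a cell travels the distance $\eps$ it emits $r\eps/v$ lines, which equals the standard deviation of the background at its location when $r\approx vK\eps$.
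In detail, we show the following.
\begin{itemize}
\item
In Section~\ref{sec:upper} we prove that for $r\geq Cr_*$ and explicit $q$ and $\beta$, every minimizer of \eqref{eq:J} recovers the positions and activities of the cells at the length scale $\eps+v/r$ (Theorem~\ref{thm:upper}).
The result is uniform as $\eps\to0$, and trajectories may come arbitrarily close to each other.
For small $\eps$ we bound the number of lines that a fictitious particle can collect.
This is a problem of the type studied in \cite{Dots}, and we treat it by counting lattice animals as in \cite{CGGK}.
For large $\eps$ we combine standard likelihood techniques \cite{vdG,vdVW} with a stability estimate for the X-ray transform at sparse measures.
\item
In Section~\ref{sec:lower} we prove that for $r\leq cr_*$ no method can locate the cells, even if it knows their number, their activities and the law of their motion (Theorem~\ref{thm:lower}).
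For $\eps\leq K^{-1/2}$ the attainable resolution thus deteriorates from $O(K^{-1/2})$ to $K^{-1/3}$ or worse when the count rate drops by a constant factor.
The cells follow a Lipschitz variant of the unpredictable paths of \cite{BPP,HM}, which were used in \cite{Maze} to hide a trail in Gaussian noise; see \cite{KL,MN} for related single target problems in statistical physics.
Since thin lines make the likelihood ratio heavy-tailed, we replace the usual second moment by a fractional moment, a device known from directed polymers \cite{ED}.
\item
In Section~\ref{sec:q} we show that the value $q\approx1/(K\eps^2)$, with which almost all events are correctly classified as scattered or unscattered, has the smallest possible order at the critical rate.
It exceeds the value suggested by the static examples of \cite[\S\,3.3]{MSW} by the factor $r$.
\end{itemize}

\subsection{Preliminaries and notation}
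We write $B(x,h)$ for the closed ball, $x_+=\max\{x,0\}$, and $\chi(t)=(1-|t|)_+$ for the hat function.
Constants $c,C>0$ and those hidden in $\lesssim,\gtrsim,\approx$ depend only on the scanner geometry and on $G$, $\ps$ and $\Lambda$ introduced below.
They never depend on $K,r,v,\eps$, and further dependencies are indicated by a subscript.
A statement about all minimizers holds with probability at least $p$ if it holds on an event of at least that probability.
The following symbols are used throughout.
\begin{center}
\begin{tabular}{lp{11cm}}
$K$, $r_i$, $n$ & number of cells, their count rates, and the total rate $n=\sum_ir_i$\\
$v$, $\eps$ & bound on the root mean square speed, and positron range\\
$E=(t_k,L_k)_{k=1}^N$ & detection times and lines of response\\
$\Gamma$, $\En$ & curves $\gamma\in H^1([0,1];\R^3)$ with values in $D$, and $\En(\gamma)=\int_0^1|\dot\gamma|^2\,\d t$\\
$\theta$, $M$, $S(\theta)$ & nonnegative measure on $\Gamma$, its mass, and its energy $\int\En\,\d\theta$\\
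$\err_\ell$ & relative reconstruction error at length scale $\ell$, see \eqref{eq:err}
\end{tabular}
\end{center}

\section{The multicell reconstruction model}
We use the continuous model of \cite{MSW} on the time interval $[0,1]$.
The cells stay in a compact convex set $D\subset\R^3$ with nonempty interior.
The detectors cover the smooth boundary of a compact convex set $\mathcal D\supset D$ with $\dist(D,\partial\mathcal D)\geq\delta$, where $0<\delta\leq1$.
We absorb half-life and attenuation into the unit of mass, so that $\ps,\pd>0$ satisfy $\ps+\pd=1$.

\subsection{Forward operator and ground truth}
A pair $(a,a')\in\partial\mathcal D\times\partial\mathcal D$ defines an oriented line $L$.
On the pairs whose line has distance less than $\delta/2$ from $D$, let $\lambda$ be the motion invariant measure on lines: the direction $\omega$ is uniformly distributed, and the offset has Lebesgue measure on $\omega^\perp$.
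Thus the lines meeting a ball of radius $h$ have measure $\pi h^2$.
With respect to surface measure on the pairs, $\lambda$ has the density $|\omega\cdot\mathbf n(a)||\omega\cdot\mathbf n(a')|/(4\pi|a-a'|^2)$, where $\mathbf n$ is the unit normal.
By convexity this is bounded above and below on the lines in question.
On all other pairs let $\lambda$ be surface measure.
Then $\lambda$ is finite, and the uniform scatter distribution of \cite{MSW} has a $\lambda$-density $b\approx1$.

The positron range kernel is $G_\eps=\eps^{-3}G(\cdot/\eps)$ with $0<\eps<\delta/4$, where $G$ is a smooth, radial, radially nonincreasing probability density supported in the unit ball.
An unscattered event from $x$ is a line with uniform direction through an \emph{annihilation point} drawn from $G_\eps(\cdot-x)$.
Its $\lambda$-density is
\[
\varphi(x,L)=\eps^{-2}g\big(\dist(x,L)/\eps\big),
\]
where the X-ray transform $g$ of $G$ is Lipschitz, nonincreasing, and zero on $[1,\infty)$.
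We will often use that a uniformly directed line through a given point meets a ball of radius $h$, centred at distance $d>h$, with probability
\begin{equation}\label{eq:angle}
1-\sqrt{1-h^2/d^2}\leq h^2/d^2 .
\end{equation}

Fix $\Lambda\geq1$ and let $v\geq1$.
A \emph{$(K,r,v)$-ensemble} consists of rates $r_1,\dots,r_K\in[r,\Lambda r]$ and independent random curves $\gamma_1,\dots,\gamma_K\in\Gamma$ such that
\[
\Ex\,\En(\gamma_i)\leq v^2\qquad\text{and}\qquad\gamma_i(t)\text{ has a Lebesgue density bounded by }\Lambda\text{ for every }t .
\]
For instance, the cells may start at independent uniform positions and be carried by an arbitrary incompressible flow in $D$ of speed at most $v$.
The ground truth is $\theta^\dagger=\sum_ir_i\delta_{\gamma_i}$, with time slices $\rho^\dagger_t=\sum_ir_i\delta_{\gamma_i(t)}$.
Given the curves, $E$ is a Poisson point process with intensity $F^\dagger\,\d t\,\d\lambda$, where
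\[
F^\dagger(t,L)=\ps nb(L)+\pd\sum_ir_i\varphi(\gamma_i(t),L).
\]
We regard $E$ as the union of independent processes, one for the scatter and one for each cell.

\subsection{Reconstruction functional and optimality conditions}
Recall that $S(\rho,\eta)=\int|\d\eta/\d\rho|^2\,\d\rho$ if $\rho\geq0$, $\eta\ll\rho$ and $\partial_t\rho+\operatorname{div}\eta=0$, and $S=\infty$ otherwise.
Minimizers of \eqref{eq:J} exist almost surely \cite[\S\,4.1]{MSW}.
By the superposition principle \cite[Thm.\,8.2.1]{AGS}, if $S(\rho,\eta)<\infty$ then the $\rho_t$ are the time marginals of a measure $\theta$ on $\Gamma$ with $S(\theta)\leq S(\rho,\eta)$.
Conversely, by Jensen's inequality every $\theta$ induces a pair with $S(\rho,\eta)\leq S(\theta)$.
Hence every minimizer of \eqref{eq:J} consists of the marginals of a minimizer of the convex functional
\[
J(\theta)=M+\beta S(\theta)-\sum_{k=1}^N\log F_\theta(t_k,L_k),\qquad
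F_\theta=\int F_\gamma\,\d\theta(\gamma),\quad F_\gamma(t,L)=q\ps b(L)+\pd\varphi(\gamma(t),L).
\]
Abbreviate
\[
\psi_k(\gamma)=\frac{g(\dist(\gamma(t_k),L_k)/\eps)}{g(0)}\in[0,1],\qquad
y_k=\int\psi_k\,\d\theta,\qquad
\alpha_k=\frac{q\ps b(L_k)\eps^2}{\pd g(0)}\approx q\eps^2 ,
\]
so that $F_\theta(t_k,L_k)$ is a fixed multiple of $\alpha_kM+y_k$.
Following \cite[\S\,3.2]{MSW}, the event $k$ is \emph{declared scattered} if the scatter part dominates, that is, if $\alpha_kM\geq y_k$.

\begin{lemma}[Optimality conditions]
Every minimizer $\theta$ of $J$ satisfies
\begin{gather}
\int(1+\beta\En)\,\d\theta=N,\label{eq:budget}\\
\sum_{k=1}^N\frac{\alpha_k+\psi_k(\gamma)}{\alpha_kM+y_k}\leq1+\beta\En(\gamma)\qquad\text{for all }\gamma\in\Gamma.\label{eq:dual}
\end{gather}
\end{lemma}
\begin{proof}
Differentiate $s\mapsto J(s\theta)$ at $s=1$ and $s\mapsto J(\theta+s\delta_\gamma)$ at $s=0$ from the right.
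\end{proof}

\subsection{Reconstruction error}
As in \cite{SSW}, errors in position and in mass are measured jointly and averaged over time.
We use the flat norm $\|\mu\|_\ell=\sup\{\int f\,\d\mu\mid|f|\leq1,\ \operatorname{Lip}f\leq1/\ell\}$ and set
\begin{equation}\label{eq:err}
\err_\ell(\rho)=\frac1n\int_0^1\|\rho_t-\rho_t^\dagger\|_\ell\,\d t .
\end{equation}
This quantity is nonincreasing in $\ell$, and the zero measure has error $1$.

\begin{lemma}[Error from local masses]\label{lem:err}
Let $\rho_t$ have mass $M$ and satisfy $\rho_t\geq\sum_i\mu_i$, where $\mu_i\geq0$ has mass $u_i$ and support in $B(\gamma_i(t),h)$. Then
\[
\|\rho_t-\rho_t^\dagger\|_\ell\leq nh/\ell+2\sum_i(r_i-u_i)_++M-n .
\]
\end{lemma}
\begin{proof}
Move the mass $\min\{u_i,r_i\}$ from $\mu_i$ to $\gamma_i(t)$, at a total cost of at most $nh/\ell$.
With $U=\sum_i\min\{u_i,r_i\}$, the unmatched mass is $(n-U)+(M-U)=2(n-U)+M-n$.
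\end{proof}

\section{Reconstruction above the critical count rate}\label{sec:upper}
A typical line passes within the positron range of about $K\eps^2$ cells.
We argue differently depending on whether or not this number is small.
Throughout the section $\zeta>0$ is sufficiently small and
\[
R=\zeta K^{-1/3}.
\]

\subsection{Small positron range}\label{sec:small}
Here we assume
\begin{equation}\label{eq:small}
\sqrt K\Big(\eps+\frac vr\Big)\leq\zeta^6\qquad\text{and choose}\qquad
q=\frac{\zeta}{K\eps^2},\quad\beta=\frac1{V^2}\quad\text{with }V=\frac{v+\eps r}{\zeta}.
\end{equation}
Set $m=\lceil\zeta^2r\rceil$, $a=V/(\zeta^2r)$ and $h=a/\zeta$. Then $r\geq\zeta^{-6}$ and
\begin{equation}\label{eq:scales}
m\approx\zeta^2r,\qquad\eps\leq\zeta^3a,\qquad Ka^2\leq\zeta^6,\qquad h\leq\zeta R,\qquad1\leq V\leq ma,\qquad\alpha_kn\approx\zeta r .
\end{equation}
In particular, every $\gamma\in\Gamma$ satisfies
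\begin{equation}\label{eq:length}
\len(\gamma)\leq\sqrt{\En(\gamma)}\leq ma\,(1+\beta\En(\gamma)).
\end{equation}

Divide $[0,1]$ into $m$ equal intervals $I$, and let $x_{iI}$ be the position of cell $i$ at the beginning of $I$.
We call the pair $(i,I)$ \emph{regular} if $\gamma_i$ has length at most $h$ on $I$, if $|x_{iI}-x_{jI}|>R$ for all $j\neq i$, and if $\dist(x_{iI},\partial D)>2h$.
For each cell the first condition fails on at most $v/h\leq\zeta^2m$ intervals in expectation.
The other two fail with probability $\lesssim KR^3$ and $\lesssim h$, respectively. Thus
\begin{equation}\label{eq:irregular}
\Ex\,\#\{\text{irregular pairs}\}\lesssim\zeta^2Km .
\end{equation}

To each event we attach the set $T_k$ of places where it would be explained wrongly.
For a scattered event let $T_k=\{x\in D\mid\dist(x,L_k)\leq\eps\}$.
For an unscattered event of a regular pair $(i,I)$ let $T_k$ be the same tube minus $B(x_{iI},3h)$.
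For all other events let $T_k=\emptyset$.

\begin{lemma}[Wrongly explained events]\label{lem:animal}
With probability at least $1-e^{-m}$, every $\gamma\in\Gamma$ satisfies
\[
\#\{k\mid\gamma(t_k)\in T_k\}\lesssim m\,(1+\beta\En(\gamma)).
\]
\end{lemma}
\begin{proof}
Condition on the trajectories.
A \emph{box} is a closed set $I\times Q$, where $Q$ belongs to a grid of cubes of side $a$ and meets $D$.
An event \emph{touches} the box if $t_k\in I$ and $T_k\cap Q\neq\emptyset$, in which case $L_k$ passes within $2a$ of the centre of $Q$.
The expected number of scattered events touching the box is $\lesssim na^2/m$.
An event of a regular pair $(i,I)$ can touch it only if the distance $d_i$ between $x_{iI}$ and the centre of $Q$ is at least $3h-a\geq2(h+\eps)$.
Its annihilation point then has distance at least $d_i/2$ from the centre, so by \eqref{eq:angle} it touches the box with probability $\lesssim a^2/d_i^2$.
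The points $x_{iI}$ of regular pairs are $R$-separated, so the sum of these $d_i^{-2}$ is $\lesssim h^{-2}+R^{-3}$.
By \eqref{eq:scales}, the expected number of events touching a box is therefore
\[
\lesssim\frac rm\,a^2\big(K+h^{-2}+R^{-3}\big)\lesssim\zeta^{-2}(\zeta^6+\zeta^2+\zeta^3)\lesssim1 .
\]
The number of events touching at least one of $s$ given boxes is thus Poisson distributed with mean at most $Cs$.
It exceeds $C's$ with probability at most $e^{(2C-C')s}$.

Each box intersects at most $80$ others, and there are $\lesssim a^{-3}\leq m^3$ boxes over the first time interval.
So for $s\geq m$ there are at most $C^s$ connected families of $s$ boxes that contain one of the latter.
For $C'$ large, a union bound shows that with probability at least $1-e^{-m}$ no such family, of any size $s\geq m$, is touched by more than $C's$ events.
The boxes met by the graph of $\gamma$ form such a family with $s\lesssim m+\len(\gamma)/a$, and \eqref{eq:length} concludes the proof.
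\end{proof}

\begin{proposition}[Recovery for small positron range]\label{prop:small}
Under \eqref{eq:small}, with probability at least $1-C\sqrt\zeta$ every minimizer satisfies $\err_\ell(\rho)\lesssim\zeta^{1/4}$ for $\ell=\zeta^{-5}(\eps+v/r)$ and misclassifies at most $C\sqrt\zeta\,n$ events.
\end{proposition}
\begin{proof}
\emph{Step 1: test curves.}
Let $\tau=\zeta/r$.
Call an unscattered event \emph{usable} if it belongs to a regular pair and its cell has no other unscattered event within time $2\tau$.
Its annihilation point $\gamma_i(t_k)+\eps\xi_k$, $|\xi_k|\leq1$, lies in $D\cap L_k$.
Let $\tilde\gamma_i$ be the nearest point projection onto $D$ of the curve
\[
t\mapsto\gamma_i(t)+\eps\sum_{k\text{ usable, from cell }i}\xi_k\,\chi\big((t-t_k)/\tau\big).
\]
The hats do not overlap and the projection is $1$-Lipschitz.
Hence $\psi_k(\tilde\gamma_i)=1$ for all usable events of cell $i$, and $\beta\,\Ex\En(\tilde\gamma_i)\lesssim\beta(v^2+r\eps^2/\tau)\lesssim\zeta$.

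Let $N_{\mathrm s}$ count the scattered events, $N_{iI}$ the usable events of the pair $(i,I)$, and $N_0$ the unscattered events that are not usable. Put
\[
X=|N_{\mathrm s}-\ps n|+N_0+3\sum_{i,I}\Big|N_{iI}-\frac{\pd r_i}m\Big|+\beta\sum_ir_i\En(\tilde\gamma_i).
\]
By \eqref{eq:irregular} and the choice of $\tau$ we have $\Ex N_0\lesssim\zeta n$.
The number of all unscattered events of a pair is Poisson distributed with mean $\pd r_i/m\gtrsim\zeta^{-2}$, so its relative standard deviation is $\lesssim\zeta$, as is that of $N_{\mathrm s}$.
Thus $\Ex X\lesssim\zeta n$.
From now on we assume $X\leq\sqrt\zeta\,n$, $N\leq(1+\zeta)n$, and the conclusion of Lemma~\ref{lem:animal}.
Together these hold with probability at least $1-C\sqrt\zeta$.

Let $\theta$ be a minimizer. By \eqref{eq:budget} we have $M\leq(1+\zeta)n$.
We multiply \eqref{eq:dual} for $\tilde\gamma_i$ by $r_i$, sum over $i$, and drop nonnegative terms.
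Writing $i(k)$ for the cell that emitted event $k$, we obtain
\begin{equation}\label{eq:summed}
\sum_{k\text{ scattered}}\frac{\alpha_kn}{\alpha_kM+y_k}+\sum_{k\text{ usable}}\frac{r_{i(k)}}{\alpha_kM+y_k}\leq n+\beta\sum_ir_i\En(\tilde\gamma_i).
\end{equation}

\emph{Step 2: splitting of $y_k$.}
Let $z_k=\theta\{\gamma\mid\gamma(t_k)\in T_k\}$. By Lemma~\ref{lem:animal} and \eqref{eq:budget},
\begin{equation}\label{eq:z}
\sum_kz_k\lesssim mN\lesssim\zeta^2rn .
\end{equation}
For a regular pair consider the curves that visit $B(x_{iI},3h)$ during $I$.
Let $u_{iI}$ be the $\theta$-mass of those with length at most $h$ on $I$, and $u'_{iI}$ the mass of the others.
For irregular pairs put $u_{iI}=u'_{iI}=0$.
Then $y_k\leq z_k$ for scattered events, and $y_k\leq z_k+u_{iI}+u'_{iI}$ for usable events of $(i,I)$.
For fixed $I$ the balls are more than $h$ apart.
A curve of length $l$ on $I$ therefore visits at most one of them if $l\leq h$, and at most $2l/h$ otherwise.
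With \eqref{eq:length} and \eqref{eq:budget} this gives
\begin{equation}\label{eq:u}
\sum_iu_{iI}\leq M\quad\text{for all }I,\qquad\frac1m\sum_{i,I}u'_{iI}\leq\frac{2aN}h=2\zeta N .
\end{equation}

\emph{Step 3: lower bounds for both sums.}
Using $1/x\geq2-x$, \eqref{eq:scales} and \eqref{eq:z}, the first sum in \eqref{eq:summed} is at least
\[
\sum_{k\text{ scattered}}\Big(1-\zeta-\frac{z_k}{\alpha_kn}\Big)\geq N_{\mathrm s}-C\zeta n .
\]
For the second sum let $\Phi(x)=(2-x+(1-x)_+^2)_+$.
On $[0,\infty)$ this function is nonincreasing and $3$-Lipschitz, and $0\leq\Phi(x)\leq\min\{3,1/x\}$.
Let $N_1$ be the number of usable events that are declared scattered.
Each of them contributes at least $r/(2\alpha_kM)\geq c/\zeta\geq4$.
Hence the second sum is at least
\begin{align*}
&N_1+\sum_{i,I}N_{iI}\,\Phi\Big(\frac{u_{iI}+u'_{iI}}{r_i}\Big)-\frac3r\sum_k(\alpha_kM+z_k)\\
&\qquad\geq N_1+\frac{\pd}m\sum_{i,I}r_i\,\Phi\Big(\frac{u_{iI}}{r_i}\Big)-3\sum_{i,I}\Big|N_{iI}-\frac{\pd r_i}m\Big|-C\zeta n ,
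\end{align*}
where we first replaced $N_{iI}$ by $\pd r_i/m$ and then removed $u'_{iI}$ by \eqref{eq:u}.
Again by \eqref{eq:u},
\[
\frac1m\sum_{i,I}r_i\,\Phi\Big(\frac{u_{iI}}{r_i}\Big)\geq2n-M+Y\geq(1-\zeta)n+Y\qquad\text{for }Y=\frac1m\sum_{i,I}r_i\Big(1-\frac{u_{iI}}{r_i}\Big)_+^2 .
\]
When we insert these bounds into \eqref{eq:summed}, the leading terms cancel because $\ps+\pd=1$. What remains is
\[
N_1+\pd Y\leq X+C\zeta n\lesssim\sqrt\zeta\,n .
\]

\emph{Step 4: conclusion.}
The Cauchy--Schwarz inequality yields $\frac1m\sum_{i,I}(r_i-u_{iI})_+\leq\sqrt{nY}\lesssim\zeta^{1/4}n$.
The curves counted in $u_{iI}$ stay within $5h$ of cell $i$ during $I$, and no curve is counted for two cells.
Lemma~\ref{lem:err} with $\ell=h/\zeta$ now gives the error bound.
In particular $M\geq n/2$.
A scattered event that is not declared scattered therefore has $z_k>\alpha_kM\gtrsim\zeta r$, and by \eqref{eq:z} there are $\lesssim\zeta n$ of these.
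At most $N_0+N_1\lesssim\sqrt\zeta\,n$ unscattered events are misclassified.
\end{proof}

\begin{remark}[Dependent or deterministic trajectories]
Independence and the density bound entered only through \eqref{eq:irregular}.
Proposition~\ref{prop:small} thus holds for all trajectories with $\Ex\En(\gamma_i)\leq v^2$ that satisfy \eqref{eq:irregular}.
\end{remark}

\subsection{Large positron range}\label{sec:large}
With a second small parameter $\vartheta\in(0,\frac14)$ we now assume
\begin{equation}\label{eq:large}
\tfrac12\zeta^6K^{-1/2}\leq\eps\leq\zeta R,\quad r\geq\vartheta^{-5}vK\eps\qquad\text{and choose}\qquad
q=1,\quad\beta=\frac1{K\eps^2V^2}\quad\text{with }V=\frac v\vartheta .
\end{equation}
For a measure $\theta$ we set $\bar F=(F_\theta+F^\dagger)/2$ and define the Hellinger distance $H_t\geq0$ by
\[
H_t^2=\int\Big(\sqrt{F^\dagger(t,L)}-\sqrt{\bar F(t,L)}\Big)^2\d\lambda(L).
\]
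We need three known facts. Let $Z_1,\dots,Z_N$ be independent with law $P$, and let $e_k$ be independent random signs.
\begin{enumerate}
\item[(a)] For a class of nonnegative functions $f$, symmetrization and contraction \cite[Lem.\,2.3.1]{vdVW}, \cite[Thm.\,4.12]{LT} give
$\Ex\sup_f|\sum_k(\log(1+f(Z_k))-P\log(1+f))|\leq4\,\Ex\sup_f|\sum_ke_kf(Z_k)|$.
\item[(b)] For a class with $Pf^2<d^2$ and $|f|\leq B$ one has $\Ex\sup_f|\sum_k(f(Z_k)-Pf)|\lesssim\sqrt N\mathcal J+\mathcal J^2B/d^2$.
Here $\mathcal J=\int_0^d\sqrt{1+\log N_{[\,]}(x)}\,\d x$, and $N_{[\,]}(x)$ is the number of $L^2(P)$-brackets of size $x$ needed to cover the class \cite[Lem.\,3.4.2]{vdVW}.
\item[(c)] For $U\geq1\geq x>0$, the set $\{\gamma\in\Gamma\mid\En(\gamma)\leq U^2\}$ has an $x$-net in the supremum norm with at most $e^{CU/x}$ elements \cite{BS}.
\end{enumerate}

\begin{lemma}[Fit of the intensity]\label{lem:hellinger}
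Under \eqref{eq:large}, with probability at least $1-C_\zeta\vartheta$ every minimizer satisfies $M\leq(1+\zeta)n$ and $\int_0^1H_t^2\,\d t\leq3\vartheta n/(K\eps^2)$.
\end{lemma}
\begin{proof}
Let $\Theta=\{\theta\mid\int(1+\En/V^2)\,\d\theta\leq4n\}$ and
\[
X=\sup_{\theta\in\Theta}\Big|\int\log\Big(1+\frac{F_\theta}{F^\dagger}\Big)(\d E-F^\dagger\,\d t\,\d\lambda)\Big| .
\]
Given the trajectories and $N$, the events $Z_k=(t_k,L_k)$ are independent with law $P=n^{-1}F^\dagger\,\d t\,\d\lambda$.
Since $F^\dagger\gtrsim n$, the functions $f_\gamma=nF_\gamma/F^\dagger$ satisfy $0\leq f_\gamma\lesssim\eps^{-2}$ and $Pf_\gamma^2\lesssim\eps^{-2}$.
If $\|\gamma-\gamma'\|_\infty\leq u\eps$ with $u\leq1$, then
\[
|f_\gamma-f_{\gamma'}|\lesssim u\eps^{-2}\frac n{F^\dagger}\one\{\dist(\gamma'(t),L)\leq2\eps\},
\]
and the right-hand side has $L^2(P)$-norm $\lesssim u/\eps$.
By (c), the centred functions $(e,Z)\mapsto ef_\gamma(Z)$ with $\En(\gamma)\leq U^2$ therefore have $\mathcal J\lesssim\eps^{-1}\int_0^1\sqrt{U/(u\eps)}\,\d u\lesssim\sqrt{U/\eps^3}$ for $d\approx1/\eps$.
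We apply (b) with $U=2^jV$, $j\geq0$, and sum with the weights $4^{1-j}$ to get
\[
\Ex\sup_{\gamma\in\Gamma}\frac{|\sum_ke_kf_\gamma(Z_k)|}{1+\En(\gamma)/V^2}\lesssim\sqrt{\frac{nV}{\eps^3}}+\frac V{\eps^3}.
\]
Now $F_\theta/F^\dagger=\frac1n\int f_\gamma\,\d\theta$, so by (a) the same bound holds for $\Ex X$ if the centring $nP$ in $X$ is replaced by $NP$.
Since $0\leq P\log(1+F_\theta/F^\dagger)\leq M/n\leq4$, this replacement costs at most $4\Ex|N-n|\leq4\sqrt n$.
By \eqref{eq:large} we have $KV\eps/r\leq\vartheta^4$, and so
\[
\Ex X\lesssim\sqrt{\frac{nV}{\eps^3}}+\frac V{\eps^3}\leq\Big(\vartheta^2+\frac{\vartheta^4}{K\eps^2}\Big)\frac n{K\eps^2}\lesssim_\zeta\vartheta^2\frac n{K\eps^2}.
\]
With probability at least $1-C_\zeta\vartheta$ we thus have $X\leq\vartheta n/(K\eps^2)$, $S(\theta^\dagger)\leq\vartheta nV^2$ and $N\leq(1+\zeta)n$.

On this event $\theta^\dagger\in\Theta$.
Consider any $\theta\in\Theta$ with $J(\theta)\leq J(\theta^\dagger)$.
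By convexity also $J(\frac12(\theta+\theta^\dagger))\leq J(\theta^\dagger)$.
Using $x-1-\log x\geq(\sqrt x-1)^2$ and $\log(\bar F/F^\dagger)=\log(1+F_\theta/F^\dagger)-\log(1+F_{\theta^\dagger}/F^\dagger)$, we deduce
\begin{equation}\label{eq:basic}
\int_0^1H_t^2\,\d t+\frac\beta2S(\theta)\leq2X+\frac\beta2S(\theta^\dagger)\leq\frac{3\vartheta n}{K\eps^2}.
\end{equation}
A minimizer has $M\leq N\leq2n$ by \eqref{eq:budget}.
If its energy exceeded $2nV^2$, then the segment joining it to $\theta^\dagger$ would contain some $\theta\in\Theta$ with $S(\theta)=2nV^2$ and $J(\theta)\leq J(\theta^\dagger)$, contradicting \eqref{eq:basic}.
So every minimizer lies in $\Theta$ and satisfies \eqref{eq:basic}.
\end{proof}

It remains to pass from intensities to masses.
Fix $t$, write $x_i=\gamma_i(t)$, and call cell $i$ \emph{isolated} if $|x_i-x_j|>4R$ for all $j\neq i$.

\begin{lemma}[Stability at sparse measures]\label{lem:stability}
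Under \eqref{eq:large} there is a function $Q_t$ of $x_1,\dots,x_K$ with $\Ex Q_t\lesssim_\zeta nK\eps^2$ such that the marginal $\rho_t$ of every $\theta$ with $M\leq2n$ satisfies
\[
\sum_{i\text{ isolated}}\big(r_i-\rho_t(B(x_i,\eps/\zeta))\big)_+\leq C\zeta^2n+C_\zeta\Big(\sqrt{Q_t+nK\eps^2}\,H_t+K\eps^2H_t^2\Big).
\]
\end{lemma}
\begin{proof}
For a set $\mathcal I$ of isolated cells define
\[
w=\sum_{i\in\mathcal I}w_i,\qquad w_i(L)=\one\{\dist(x_i,L)\leq\eps\}-\frac{\eps^2}{R^2}\one\{\dist(x_i,L)\leq R\},
\]
and put $Q_t=\max_{\mathcal I}\int w^2F^\dagger\,\d\lambda$.

\emph{Step 1: size of $w$.}
We claim
\begin{equation}\label{eq:w}
w\geq-C_\zeta K\eps^2,\qquad\int w^2\,\d\lambda\lesssim K\eps^2 .
\end{equation}
The first bound holds because a line passes within $R$ of $\lesssim1/R$ isolated cells.
For the second let $w_0(y)=\one\{|y|\leq\eps\}-\eps^2R^{-2}\one\{|y|\leq R\}$ on $\R^2$, and let $d=|x_i-x_j|>4R$.
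Integrating first over the offsets and then over the directions of the lines gives
\[
\int w_iw_j\,\d\lambda=\int_{|y|\leq2R}\frac{(w_0*w_0)(y)}{2\pi d^2\sqrt{1-|y|^2/d^2}}\,\d y ,
\]
the weight being the density of the planar projection of a uniform point on the sphere of radius $d$.
This weight is constant up to $O(R^2/d^4)$, while $w_0*w_0$ has integral zero and $L^1$-norm $\lesssim\eps^4$.
So the integral is $O(\eps^4R^2/d^4)$, and by separation its sum over $j$ is $O(\eps^4/R^2)$.
Together with $\int w_i^2\,\d\lambda\leq\pi\eps^2$ this proves \eqref{eq:w}.

\emph{Step 2: size of $Q_t$.}
The number $k(L)$ of cells within $\eps$ of $L$ is a sum of independent Bernoulli variables with mean at most $\mu=CK\eps^2\gtrsim_\zeta1$.
We have $F^\dagger\lesssim n(1+k/\mu)$ and $|w|\lesssim_\zeta k+\mu$ for all $\mathcal I$.
By \eqref{eq:w}, the lines with $k\leq2\mu$ contribute $\lesssim n\mu$ to $Q_t$.
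On all other lines $w^2F^\dagger\lesssim_\zeta n|k-\Ex k|^3/\mu$.
Since $\Ex|k-\Ex k|^4\leq\mu+3\mu^2$, this bound has expectation $\lesssim_\zeta n\sqrt\mu\lesssim_\zeta n\mu$.
Hence $\Ex Q_t\lesssim_\zeta nK\eps^2$.

\emph{Step 3: backprojection of $w$.}
Let $\Psi_0(d)$ be the mean of $w_i$ over the lines through a point at distance $d$ from $x_i$.
Then $\Psi_0(d)=1-\eps^2/R^2$ for $d\leq\eps$, and $\Psi_0(d)\leq\min\{1,\eps^2/d^2\}$ for all $d$ by \eqref{eq:angle}.
The function $z\mapsto1-\sqrt{1-z}$ is convex and lies between $z/2$ and $(z+z^2)/2$ on $[0,1]$, so \eqref{eq:angle} also gives
\[
-\eps^2R^2/d^4\leq\Psi_0(d)\leq0\qquad\text{for }d\geq R.
\]
Now $\Psi(x)=\int w\,\varphi(x,\cdot)\,\d\lambda$ equals $\sum_{i\in\mathcal I}\int G_\eps(y-x)\Psi_0(|y-x_i|)\,\d y$.
By isolation and $\eps\leq\zeta R$ we obtain
\[
\Psi(x_j)\geq\one\{j\in\mathcal I\}-C\zeta^2\quad\text{for all }j,\qquad
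\Psi\leq\sum_{i\in\mathcal I}\one_{B(x_i,\eps/\zeta)}+4\zeta^2 .
\]
Let $\mathcal I$ consist of the isolated cells with $\rho_t(B(x_i,\eps/\zeta))<r_i$.
Then the left-hand side of the assertion is at most $\int\Psi\,\d(\rho_t^\dagger-\rho_t)+C\zeta^2n$.

\emph{Step 4: conclusion.}
By the definition of $F_\theta$,
\[
\pd\int\Psi\,\d(\rho_t^\dagger-\rho_t)=2\int w(F^\dagger-\bar F)\,\d\lambda-\ps(n-M)\int wb\,\d\lambda .
\]
Here $|n-M|=2|\int(F^\dagger-\bar F)\,\d\lambda|\lesssim\sqrt n\,H_t$, and $|\int wb\,\d\lambda|\lesssim\sqrt{K\eps^2}$ by \eqref{eq:w}.
Finally, with $f=\sqrt{F^\dagger}-\sqrt{\bar F}$ we have $F^\dagger-\bar F=2\sqrt{F^\dagger}f-f^2$.
The lower bound in \eqref{eq:w} thus gives $\int w(F^\dagger-\bar F)\,\d\lambda\leq2\sqrt{Q_t}\,H_t+C_\zeta K\eps^2H_t^2$.
\end{proof}

\subsection{Sufficient count rate}
Combining both regimes yields our first main result.

\begin{theorem}[Recovery above the critical rate]\label{thm:upper}
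For every $\kappa\in(0,1)$ there are $\zeta,\vartheta,C_\kappa>0$ with the following property.
Let $K\geq1$, $v\geq1$, and
\[
0<\eps\leq K^{-1/3}/C_\kappa,\qquad r\geq C_\kappa\,v\big(\sqrt K+K\eps\big),
\]
and choose
\[
(q,\beta)=\Big(\frac\zeta{K\eps^2},\frac{\zeta^2}{(v+\eps r)^2}\Big)\quad\text{if }\eps\sqrt K\leq\tfrac12\zeta^6,
\qquad(q,\beta)=\Big(1,\frac{\vartheta^2}{K\eps^2v^2}\Big)\quad\text{otherwise.}
\]
Then for every $(K,r,v)$-ensemble, with probability at least $1-\kappa$, every minimizer $(\rho,\eta)$ of $J^{E,q}$ satisfies
\[
\err_\ell(\rho)\leq\kappa\qquad\text{for all }\ell\geq\zeta^{-5}\Big(\eps+\frac vr\Big).
\]
In the first case, moreover, all but $\kappa n$ events are correctly classified as scattered or unscattered.
\end{theorem}
\begin{proof}
In the first case \eqref{eq:small} holds if $C_\kappa\geq2\zeta^{-6}$, and Proposition~\ref{prop:small} applies.

In the second case \eqref{eq:large} holds if $C_\kappa\geq\max\{\zeta^{-2},\vartheta^{-5}\}$.
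At any time a cell fails to be isolated with probability $\lesssim KR^3=\zeta^3$.
By Markov's inequality, with probability at least $1-C\zeta$ the time average of the total rate of the nonisolated cells is at most $\zeta n$, and $\int_0^1Q_t\,\d t\lesssim_\zeta nK\eps^2$.
Lemmas~\ref{lem:hellinger} and \ref{lem:stability} and the Cauchy--Schwarz inequality then give
\[
\int_0^1\sum_{i\text{ isolated}}\big(r_i-\rho_t(B(\gamma_i(t),\eps/\zeta))\big)_+\,\d t\leq\big(C\zeta^2+C_\zeta\sqrt\vartheta\big)n
\]
with probability at least $1-C\zeta-C_\zeta\vartheta$.
The balls are disjoint because $\eps/\zeta\leq R$.
So Lemma~\ref{lem:err} yields $\err_\ell(\rho)\leq C\zeta+C_\zeta\sqrt\vartheta$ for $\ell\geq\eps/\zeta^2$.

It remains to choose first $\zeta$, then $\vartheta$, and then $C_\kappa$.
\end{proof}

\section{Impossibility below the critical count rate}\label{sec:lower}
We now construct an ensemble whose cells cannot be located in the scatter.
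Their motion is random on all length scales and fastest on the scale
\[
\ell_0=\max\{K^{-1/2},\eps\},\qquad\text{for which }vK\ell_0\leq r_*\leq2vK\ell_0 .
\]

\subsection{Unpredictable trajectories}
Without loss of generality $0$ is an interior point of $D$.
Define the increasing function $\sigma(u)=u\min\{u/\ell_0,\ell_0/u\}^{1/10}$ and the amplitudes $a_0=1$ and $a_j=\sigma(2^{-j})$ for $j\geq1$.
With independent coefficients $\xi_{jk}$, uniformly distributed on $[-1,1]^3$, set
\begin{equation}\label{eq:prior}
\gamma(t)=c_0\sum_{j\geq0}a_j\sum_{k\in\mathbb Z}\xi_{jk}\,\chi(2^jvt-k).
\end{equation}
The sum $\sum_j2^ja_j$ is bounded by an absolute constant.
For a small $c_0=c_0(D)$ the curve therefore stays in $D$ and has speed at most $v$.
At any time some hat of level $0$ is at least $\frac12$, so the density of $\gamma(t)$ is at most $\Lambda_0=c_0^{-3}$.
Hence for $\Lambda\geq\Lambda_0$, $K$ independent copies of $\gamma$ with rates $r_i=r$ form a $(K,r,v)$-ensemble.

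Fix $t_*\in[0,1]$ and a hat of level $0$ that is at least $\frac12$ at $t_*$.
Let $\xi_*$ be its coefficient and $I$ the open interval on which it is positive.
Call a coefficient \emph{free} if its hat vanishes at $t_*$ and outside $I$.
Let $\gamma'$ arise from $\gamma$ by drawing the free coefficients anew, and let $\Ex'$ denote the expectation over these new coefficients.
For $W:\R^3\to[0,\infty]$ let $\overline W(u)$ be the supremum of the averages of $W$ over all cubes of side at least $c_0\sigma(u/4)$.

\begin{lemma}[Overlap of two trajectories]\label{lem:overlap}
Let $\mathcal T$ be a Poisson process on $I$ with intensity at most $r$, and let $0<p\leq1$. For every realization of $\gamma$,
\[
\Ex_{\mathcal T}\Big[\Big(\Ex'\prod_{t\in\mathcal T}\big(1+W(\gamma'(t)-\gamma(t))\big)\Big)^p\Big]\leq\sum_{s\geq0}\Big(\frac{7r}v\int_0^\infty\overline W(u)^p\,\d u\Big)^s .
\]
\end{lemma}
\begin{proof}
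Let $\Pi$ consist of $t_*$ and the two endpoints of $I$.
For times $t_1<\dots<t_s$ in $I\setminus\Pi$ and $t_0=-\infty$ put
$u_i=v\min\{t_i-t_{i-1},\dist(t_i,\Pi)\}\in(0,1]$.
Choose $j\geq1$ with $u_s/4<2^{-j}\leq u_s/2$ and a hat of level $j$ that is at least $\frac12$ at $t_s$.
Its support lies within $\frac34u_s/v$ of $t_s$.
So its coefficient is free and does not influence $\gamma'(t_1),\dots,\gamma'(t_{s-1})$.
Given all other coefficients, $\gamma'(t_s)$ is uniformly distributed on a cube of side at least $c_0\sigma(u_s/4)$.
By induction,
\[
\Ex'\prod_{i=1}^sW(\gamma'(t_i)-\gamma(t_i))\leq\prod_{i=1}^s\overline W(u_i).
\]
Now expand the product in the assertion into a sum over the subsets of $\mathcal T$, and use the subadditivity of $x\mapsto x^p$.
The left-hand side is then at most
\[
\sum_{s\geq0}r^s\int_{t_1<\dots<t_s}\prod_{i=1}^s\overline W(u_i)^p\,\d t_1\cdots\d t_s .
\]
We integrate successively over $t_s,\dots,t_1$.
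Since $u_i/v$ is either $t_i-t_{i-1}$ or the distance from $t_i$ to one of three fixed points, each integral is at most $\frac7v\int_0^\infty\overline W(u)^p\,\d u$.
\end{proof}

\subsection{Likelihood ratio and lower bound}
Single out one cell, with trajectory $\gamma$.
Condition on all other cells and on all coefficients of $\gamma$ except $\xi_*$ and the free ones.
Let $\Prob_0$ be the law of the data after deleting the unscattered events of this cell during $I$.
This is the law of a Poisson process whose intensity $F_0\gtrsim Kr$ does not depend on the remaining coefficients.
Given those coefficients, the law of $E$ has the $\Prob_0$-density
\[
\mathcal L_\gamma(E)=e^{-\pd r|I\cap[0,1]|}\prod_{t_k\in I}\Big(1+\frac{\pd r\,\varphi(\gamma(t_k),L_k)}{F_0(t_k,L_k)}\Big).
\]
Given only $\xi_*$, it therefore has the density $Z(\xi_*,E)=\Ex'\mathcal L_{\gamma'}(E)$.

\begin{lemma}[Fractional moment of the likelihood ratio]\label{lem:moment}
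There is $c>0$ such that $r\leq cr_*$ implies $\Ex\,Z(\xi_*,E)^{3/8}\leq4$, where the expectation refers to the true joint law of $\xi_*$ and $E$.
\end{lemma}
\begin{proof}
The data are the union of a sample of $\Prob_0$ and of the independent deleted events, whose times we denote by $\mathcal T$.
In $\mathcal L_{\gamma'}(E)$, the product over the former has expectation $e^{\pd r|I\cap[0,1]|}$ and cancels the prefactor.
The line of a deleted event at time $t$ has density $\varphi(\gamma(t),\cdot)$, and \eqref{eq:angle} gives $\int\varphi(x,\cdot)\varphi(x',\cdot)\,\d\lambda\lesssim(|x-x'|+\eps)^{-2}$. Hence
\[
\Ex[Z\mid\gamma,\mathcal T]\leq\Ex'\prod_{t\in\mathcal T}\Big(1+\frac C{K(|\gamma'(t)-\gamma(t)|+\eps)^2}\Big),
\]
where conditioning on $\gamma$ means conditioning on its coefficients.
We separate the tail of this interaction from its singularity. Let
\[
W_1(x)=\frac{C'}{K(|x|+\ell_0)^2},\qquad
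W_2(x)=\begin{cases}C'(\ell_0/|x|)^{12/5}&\text{if }\eps<\ell_0\text{ and }|x|\leq\ell_0,\\0&\text{else.}\end{cases}
\]
We have $K\ell_0^2\geq1$, with equality if $\eps<\ell_0$. For $C'$ large it follows that
\[
1+\frac C{K(|x|+\eps)^2}\leq(1+W_1(x))^{1/6}(1+W_2(x))^{5/6}.
\]
By Young's inequality, $\Ex[Z\mid\gamma,\mathcal T]\leq X_1+X_2$ with $X_i=\Ex'\prod_{t\in\mathcal T}(1+W_i(\gamma'(t)-\gamma(t)))$.
Jensen's inequality and subadditivity then give
\[
\Ex Z^{3/8}\leq(\Ex X_1)^{3/8}+\Ex X_2^{3/8}.
\]
Both $|x|^{-2}$ and $|x|^{-12/5}$ are locally integrable in $\R^3$, so
\[
\overline W_1(u)\lesssim\frac1{K\max\{\sigma(u),\ell_0\}^2},\qquad
\overline W_2(u)\lesssim\min\Big\{\Big(\frac{\ell_0}{\sigma(u)}\Big)^{12/5},\Big(\frac{\ell_0}{\sigma(u)}\Big)^3\Big\}.
\]
Substituting $u=\ell_0x$ we find
\[
\int_0^\infty\overline W_1\,\d u\lesssim\frac1{K\ell_0}\Big(1+\int_1^\infty x^{-9/5}\,\d x\Big),\qquad
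\int_0^\infty\overline W_2^{\,3/8}\,\d u\lesssim\ell_0\Big(\int_0^1x^{-99/100}\,\d x+\int_1^\infty x^{-81/80}\,\d x\Big).
\]
Both integrals are $\lesssim1/(K\ell_0)$, because $W_2=0$ unless $K\ell_0^2=1$.
As $r\leq2cvK\ell_0$, for small $c$ Lemma~\ref{lem:overlap} yields $\Ex X_1\leq2$ and $\Ex X_2^{3/8}\leq2$.
\end{proof}

By an \emph{estimator} we mean any measurable map $(E,t)\mapsto\rho_t$ into the finite nonnegative measures on $\R^3$.
It may depend on $K,r,v,\eps$ and on the law of the ensemble.

\begin{theorem}[No recovery below the critical rate]\label{thm:lower}
There are $c,C>0$ such that for all $K\geq1$, $v\geq1$, $0<\eps<\delta/4$ and
\[
0<r\leq c\,v\big(\sqrt K+K\eps\big),
\]
every estimator satisfies, for the ensemble \eqref{eq:prior} and all $\ell>0$,
\[
\Ex\big(1-\err_\ell(\rho)\big)_+\leq C\,(K\ell^3)^{3/11}.
\]
\end{theorem}
\begin{proof}
Fix $t_*$.
Let $w(x)=\min\{1,\rho_{t_*}(B(x,\ell))/r\}$ if $\rho_{t_*}$ has mass at most $2n$, and $w=0$ otherwise.
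This function depends only on the data, and $\int w\,\d x\lesssim K\ell^3$. We claim
\begin{equation}\label{eq:fuzzy}
\Big(1-\frac1n\|\rho_{t_*}-\rho_{t_*}^\dagger\|_\ell\Big)_+\leq\frac1K\sum_iw(\gamma_i(t_*)).
\end{equation}
If the mass exceeds $2n$, the test function $f=1$ shows that the left-hand side vanishes.
Otherwise let $\mathcal I=\{i\mid w(\gamma_i(t_*))<1\}$ and $f(x)=-\max_{i\in\mathcal I}\chi(|x-\gamma_i(t_*)|/\ell)$, with $f=0$ if $\mathcal I$ is empty.
Then $\int f\,\d(\rho_{t_*}-\rho_{t_*}^\dagger)\geq r\sum_i(1-w(\gamma_i(t_*)))$, which proves \eqref{eq:fuzzy}.

Now single out any cell and condition as above.
Its position $\gamma(t_*)=x(\xi_*)$ depends only on $\xi_*$ and has density at most $\Lambda_0$.
Let $\pi$ be the law of $\xi_*$. For any $B>0$, Lemma~\ref{lem:moment} gives
\[
\Ex\,w(\gamma(t_*))\leq\iint w(x(\xi_*))\,Z\,\one\{Z\leq B\}\,\d\pi(\xi_*)\,\d\Prob_0(E)+\Prob(Z>B)\lesssim BK\ell^3+B^{-3/8}.
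\]
We take $B=(K\ell^3)^{-8/11}$, remove the conditioning, insert the result into \eqref{eq:fuzzy}, and integrate over $t_*$.
\end{proof}

\begin{corollary}[Critical count rate]
Let $\Lambda\geq\Lambda_0$ and $\kappa\in(0,\frac12)$.
There are $c,c_\kappa,C_\kappa>0$ such that the following holds for all $K\geq1$, $v\geq1$, $0<\eps\leq K^{-1/3}/C_\kappa$ and $\ell=c_\kappa K^{-1/3}$.
\begin{enumerate}
\item If $r\geq C_\kappa r_*$, then for every $(K,r,v)$-ensemble all minimizers of $J^{E,q}$, with the parameters of Theorem~\ref{thm:upper}, have $\err_\ell\leq\kappa$ with probability at least $1-\kappa$.
\item If $r\leq cr_*$, then for some $(K,r,v)$-ensemble every estimator has $\err_\ell\geq1-\kappa$ with probability at least $1-\kappa$.
\end{enumerate}
\end{corollary}
\begin{proof}
Choose $c_\kappa$ so small that the bound in Theorem~\ref{thm:lower} is at most $\kappa^2$, and apply Markov's inequality.
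Then enlarge $C_\kappa$ in Theorem~\ref{thm:upper} until $\zeta^{-5}(\eps+v/r)\leq2\zeta^{-5}K^{-1/3}/C_\kappa\leq\ell$.
\end{proof}

\begin{remark}[Scope]
The error \eqref{eq:err} concerns positions and activities, not the labels of the cells.
The lower bound hides the cells in the scatter and thus needs $\ps>0$.
We do not treat discrete detectors or the range $\eps\gtrsim K^{-1/3}$, in which neighbouring cells blur into each other.
\end{remark}

\section{Necessity of unbiasing}\label{sec:q}
We finally show that scatter is not recognized if $q$ is too small.
A line that misses $D$ by more than $\eps$ is trivially declared scattered.
We therefore fix a planar square $\Sigma\subset D$ and consider the set $E_\Sigma$ of scattered events whose line crosses $\Sigma$.
Their times and crossing points form a Poisson process on $[0,1]\times\Sigma$ with intensity $\approx n$.

\begin{proposition}[Recognized scatter]\label{prop:q}
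For every ensemble and all $q,\beta>0$ there is a random variable $X$ with
\[
\Ex X\lesssim n\Big(q\eps^2+\big(q^3\eps^6n^2\beta\big)^{1/5}\Big)
\]
such that every minimizer of $J^{E,q}$ declares at most $X$ events of $E_\Sigma$ scattered.
\end{proposition}
\begin{proof}
Divide $\Sigma$ into $j^2$ equal squares.
Call an event of $E_\Sigma$ \emph{solitary} if no other one crosses the same square within time $\sqrt\beta/j$.
The expected number of events that are not solitary is $\lesssim n^2\sqrt\beta/j^3$.
For each square let $\gamma$ interpolate linearly between the crossing points of its solitary events and be constant before the first and after the last.
Its speed is $\lesssim\beta^{-1/2}$, so the right-hand side of \eqref{eq:dual} is $\lesssim1$.
Each of these events that is declared scattered contributes at least $1/(2\alpha_kM)\gtrsim1/(q\eps^2N)$ to the left-hand side.
Hence there are $\lesssim q\eps^2N$ of them per square.
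We may thus take $X$ with $\Ex X\lesssim n(q\eps^2j^2+n\sqrt\beta/j^3)$, and $j=\lceil(n\sqrt\beta/(q\eps^2))^{1/5}\rceil$ gives the claim.
\end{proof}

\begin{remark}[Choice of $q$]
By \eqref{eq:budget}, a reconstruction of mass $\approx N$ can move at root mean square speed $v$ only if $\beta\lesssim v^{-2}$.
For such $\beta$, for $\eps\leq K^{-1/2}$ and at the critical rate $r\approx v\sqrt K$, we have $n^2\beta\lesssim K^3$.
By Proposition~\ref{prop:q}, a fixed fraction of $E_\Sigma$ can then be recognized only if
\[
q\gtrsim\frac1{K\eps^2},
\]
which is the order used in Theorem~\ref{thm:upper}.
In particular the MAP estimate recognizes a vanishing fraction as $K\eps^2\to0$.
The static examples of \cite[\S\,3.3]{MSW} suggest that $q$ times the scatter intensity should dominate the peak intensity of a unit point mass, which here means $q\gtrsim1/(n\eps^2)$.
This is too weak by the factor $r$, because a moving fictitious particle can explain many scattered events at once.
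\end{remark}

\begin{thebibliography}{99}
\bibitem{AGS} L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition, 2008.
\bibitem{Maze} E.~Arias-Castro, E.~J. Cand\`es, H.~Helgason, and O.~Zeitouni. Searching for a trail of evidence in a maze. \emph{Ann. Statist.}, 36(4):1726--1757, 2008.
\bibitem{Dots} E.~Arias-Castro, D.~L. Donoho, X.~Huo, and C.~A. Tovey. Connect the dots: how many random points can a regular curve pass through? \emph{Adv. in Appl. Probab.}, 37(3):571--603, 2005.
\bibitem{BPP} I.~Benjamini, R.~Pemantle, and Y.~Peres. Unpredictable paths and percolation. \emph{Ann. Probab.}, 26(3):1198--1211, 1998.
\bibitem{BS} M.~Sh. Birman and M.~Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Math. USSR-Sb.}, 2(3):295--317, 1967.
\bibitem{CGGK} J.~T. Cox, A.~Gandolfi, P.~S. Griffin, and H.~Kesten. Greedy lattice animals I: upper bounds. \emph{Ann. Appl. Probab.}, 3(4):1151--1169, 1993.
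\bibitem{ED} M.~R. Evans and B.~Derrida. Improved bounds for the transition temperature of directed polymers in a finite-dimensional random medium. \emph{J. Stat. Phys.}, 69:427--437, 1992.
\bibitem{HM} O.~H\"aggstr\"om and E.~Mossel. Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. \emph{Ann. Probab.}, 26(3):1212--1231, 1998.
\bibitem{KL} S.~W.~P. Kim and A.~Lamacraft. The planted directed polymer: inferring a random walk from noisy images. arXiv:2404.07263, 2024.
\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{Lee} K.~S. Lee, T.~J. Kim, and G.~Pratx. Single-cell tracking with PET using a novel trajectory reconstruction algorithm. \emph{IEEE Trans. Med. Imaging}, 34(4):994--1003, 2015.
\bibitem{Manger} S.~Manger, A.~Renaud, and J.~Vanneste. An expectation--maximization algorithm for positron emission particle tracking. \emph{Rev. Sci. Instrum.}, 92, 2021.
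\bibitem{MSW} M.~Mauritz, B.~Schmitzer, and B.~Wirth. A Bayesian model for dynamic mass reconstruction from PET listmode data. arXiv:2311.17784, 2023.
\bibitem{MW} M.~Mauritz and B.~Wirth. Convergence of Poisson point processes and of optimal transport regularization with application in variational analysis of PET reconstruction. arXiv:2407.17135, 2024.
\bibitem{MN} E.~McCulloch and A.~Nahum. Bayesian tracking of a diffusing target in two and three dimensions. arXiv:2609.00144, 2026.
\bibitem{SSW} B.~Schmitzer, K.~P. Sch\"afers, and B.~Wirth. Dynamic cell imaging in PET with optimal transport regularization. \emph{IEEE Trans. Med. Imaging}, 39(5):1626--1635, 2020.
\bibitem{vdG} S.~van de Geer. \emph{Empirical Processes in M-Estimation}. Cambridge University Press, 2000.
\bibitem{vdVW} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
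\end{thebibliography}
\end{document}
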